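\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\PZ}{\mathcal{Z}}
\newcommand{\rh}{\rho_{\mathrm H}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\logit}{logit}
\DeclareMathOperator{\arsinh}{arsinh}
\DeclareMathOperator{\artanh}{artanh}

\title{The Certified Wall of Polynomial Zonotopes:\\
Sharp Degree Bounds for Sigmoid Gates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Polynomial-zonotope methods enclose a sigmoid gate by a polynomial in
the gate's argument. At degree $N$ and tolerance $\eps$, the Chebyshev
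abstraction then certifies a half-width of about $N/L$, where
$L=\log(1/\eps)$. A polynomial zonotope is a set, however, and its input
coordinate may be a nonlinear polynomial too. We determine the largest
half-width that any polynomial zonotope of degree $N$ certifies, with any
number of factors. It is $\exp\Theta(N/L)$ for degrees between the orders
$L$ and $L\log L$. Beyond them it is $\Theta(N/L)^N$, the $N$-th power of
the Chebyshev width. This gives the least degree for every width and
small tolerance, up to absolute constants. On a fixed interval, the rate
of convergence is governed by the hyperbolic length of the interval in
the plane punctured at the poles. For the Runge function it improves from
$1.22^{-N}$ to $24^{-N}$. Finally, for a closed loop of fixed
architecture and horizon, one polynomial zonotope of size polynomial in
$L$ encloses the reachable set to relative tolerance $\eps$, whatever the
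weights and temperatures.
\end{abstract}

\section{Introduction}

A reachability method that crosses a nonlinearity $g$ must enclose its
graph, since later steps use the input and the output together. The usual
enclosure is the graph of a polynomial, thickened by a remainder. Xie and
Alanwar \cite{xa} call the largest half-width that such an enclosure
handles to tolerance its \emph{certified wall}. For the sigmoid
$\sigma(x)=1/(1+e^{-x})$ they show that the Taylor wall is capped by the
distance to the poles, while the Chebyshev wall grows linearly with the
degree. They also observe that no polynomial zonotope equals the graph of
$\sigma$.

How close to that graph can a polynomial zonotope of degree $N$ come?
Chebyshev interpolation is nearly optimal among polynomials in $x$, which
suggests that the linear wall is a limit of the representation. But the
representation also contains every curve $(p(t),q(t))$ with $p$ and $q$
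of degree $N$. Such a curve can move slowly through the switch and
quickly across the saturated tails.

The difference is large. A gate $\sigma(x/\tau)$ on $[-1,1]$ needs degree
of order $1/\tau$ as a polynomial in $x$. As a set it needs degree
asymptotic to $\log(1/\tau)/\log\log(1/\tau)$. The gain is not confined
to sharp gates: on the opening example of \cite{xa}, the Runge function,
each degree asymptotically yields about sixteen times as many digits, or
more.

\paragraph{Contributions.}
\begin{enumerate}
\item \textbf{The wall of the representation} (Theorem~\ref{thm:wall}):
matching upper and lower bounds on the degree, jointly in width and
tolerance. The lower bounds allow any number of factors, and one
dependent factor attains them.
\item \textbf{A hyperbolic-length law} (Theorem~\ref{thm:hyp}): a
conformal invariant $\rh$ replaces the Bernstein parameter. The error
decays at least at the rate $\rh^{-2N}$ for every analytic primitive. For
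the sigmoid and the Runge function it decays at most at the rate
$\rh^{-3N}$.
\item \textbf{Closed loops} (Theorem~\ref{thm:loop}): a single
polynomial zonotope of polylogarithmic size suffices, uniformly in all
real parameters of the system.
\end{enumerate}

\section{Related work}

This section credits the sources of the ideas used below.

\paragraph{Polynomial enclosures of gates.} Sparse polynomial zonotopes
\cite{ka} are applied to neural networks in \cite{ksab,xa}, with each
activation replaced by a polynomial in its argument. In that model,
degree $O(w\log(w/\eps))$ suffices for $\sigma$ on $[-w,w]$
\cite{ckls,xa}. Bernstein's inequality shows that order $w$ is necessary.

\paragraph{Changes of variable.} Approximating $g\circ p$ by $q$, with
both polynomials free, is Sendov's parametric approximation
\cite{sendov,szabados}, known for its gains on functions with corners.
Spectral methods use $\sinh$ and slit maps to move poles away from an
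interval \cite{tt,ht}, and the scale $L\log L$ is familiar from
double-exponential quadrature \cite{tm}. Proposition~\ref{prop:sinh} is a
polynomial version of the $\sinh$ map, and its idea is not new. To our
knowledge the lower bounds, the regime beyond $L\log L$, and the doubled
exponent in Theorem~\ref{thm:hyp} are new.

\paragraph{Geometric interpolation.} Rababah \cite{rab} and H\"ollig and
Koch \cite{hk} conjectured that planar curves of degree $N$ achieve
approximation order $2N$. See \cite{floater} for conics, and \cite{bry}
for osculation of generic curves when $N$ is squarefree. That problem
fixes the degree and shrinks the arc. Theorem~\ref{thm:hyp} proves a
doubling in the opposite limit, with the arc fixed.

\paragraph{Smooth parametrization.} Yomdin \cite{yomdin} approximates
semialgebraic sets by collections of polynomial patches and suggests
their use alongside Taylor models. Hyperbolic geometry controls analytic
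charts in \cite{bn}. Theorem~\ref{thm:loop} takes its patches from the
Pfaffian parametrization lemma of Binyamini, Novikov and Zak \cite{bnz}.
We add a quantitative way to merge them into one polynomial image; a
qualitative precedent is \cite{fu}. The rescaling step in
Lemma~\ref{lem:schwarz} follows Bergweiler's proof of the five islands
theorem \cite{berg}.

\section{Problem Setup and Preliminaries}

This section defines the extremal problem and reduces it to curves.
Throughout, $L=\log(1/\eps)$ and $\eps\le\eps_0$ for a small absolute
constant $\eps_0$. The positive constants $c,C$ may change from line to
line. They, and those implied by $\asymp$, are absolute unless stated
otherwise.

\subsection{Enclosures of a graph}

A \emph{polynomial zonotope of degree $N$} is the image of a cube
$[-1,1]^k$ under a real polynomial map of total degree at most $N$. The
number $k$ of factors is arbitrary. Independent generators are factors
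that occur linearly.

\begin{definition}
An \emph{$\eps$-enclosure} of $g$ on $I=[a,b]$ is a polynomial zonotope
$\PZ\subset\R^2$ that contains the graph of $g|_I$ and satisfies
\[
\PZ\subseteq\{(x,y):x\in I,\ |y-g(x)|\le\eps\}.
\]
Let $e_N(g,I)$ be the infimum of the tolerances attained at degree $N$.
For $g=\sigma$ on $[-w,w]$, let $\mathcal N(w,\eps)$ be the least degree
of an $\eps$-enclosure. The \emph{wall} $W(N,\eps)$ is the supremum of
the $w$ with $\mathcal N(w,\eps)\le N$.
\end{definition}

A scalar abstraction $(q,r)$ in the sense of \cite{xa} gives a
$2r$-enclosure whose first coordinate is affine.

\begin{lemma}[Reduction to curves]\label{lem:curve}
\emph{(a)} Suppose that $g$ has an $\eps$-enclosure of degree $N$ on $I$,
and let $[a',b']\subseteq I$. Then there are real polynomials $p,q$ of
degree at most $N$ with $p(-1)=a'$, $p(1)=b'$, and
\[
a'\le p\le b',\qquad |q-g\circ p|\le\eps\qquad\text{on }[-1,1].
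\]
\emph{(b)} Suppose that $p,q$ have degree at most $N$, and that
$p(J)\supseteq I$ and $|q-g\circ p|\le\eps/2$ on an interval $J$. Then
$g$ has an $\eps$-enclosure of degree $N$ on $I$.
\end{lemma}

\begin{proof}
(a) Restrict the polynomial map to a segment in the cube joining
preimages of $(a,g(a))$ and $(b,g(b))$. Stop when the first coordinate
first equals $b'$, start when it last equals $a'$ before that, and
rescale. (b) Pass to a subinterval on which $p$ has range exactly $I$,
rescale, and take the image of $(t,\beta)\mapsto(p(t),q(t)+\eps\beta/2)$.
\end{proof}

\subsection{Classical tools}

Let $E_\rho$ be the open Bernstein ellipse with foci $\pm1$ and semi-axis
sum $\rho$. Besides standard complex analysis we use four facts.
\begin{itemize}
\item[(F1)] A polynomial of degree $d$ bounded by $M$ on $[-1,1]$ is
bounded by $M\rho^d$ on $E_\rho$. In particular it is bounded by
$M(2|t|)^d$ at real $|t|\ge1$.
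\item[(F2)] If $f$ is holomorphic and bounded by $M$ in $E_\rho$, and
real on $[-1,1]$, then some real polynomial of degree at most $N$ is
within $(8/\pi)M\rho^{-N}$ of $f$ on $[-1,1]$ \cite{akh}.
\item[(F3)] If a trigonometric polynomial of degree $n$ is bounded by $1$
outside a set of measure $s\le\pi/2$ in a period, then it is bounded by
$e^{4ns}$ everywhere \cite[Sec.~5.1]{be}.
\item[(F4)] If a family of holomorphic functions on a domain is not
normal, then some sequence of affine rescalings $f_j(z_j+r_jz)$ of its
members converges locally uniformly to a nonconstant entire function
\cite{zalc}.
\end{itemize}

\section{The wall of the representation: exponential growth, then the
$N$-th power of the Chebyshev wall}\label{sec:theory}

This section states the two scalar theorems and proves their lower
bounds. Section~\ref{sec:method} completes the proofs with the matching
constructions.

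\subsection{Width versus degree}

\begin{theorem}[Certified wall]\label{thm:wall}
For all $w\ge2$ and $\eps\le\eps_0$,
\begin{equation}\label{eq:degree}
\mathcal N(w,\eps)\asymp L\log\min(w,L)
+\frac{\log w}{\log(2+L^{-1}\log w)}.
\end{equation}
Moreover: \emph{(i)} if $CL\le N\le cL\log L$, then
$\log W(N,\eps)\asymp N/L$; \emph{(ii)} if $N\ge CL\log L$, then
\[
(cN/L)^N\le W(N,\eps)\le(CN/L)^N.
\]
\end{theorem}

The first term of \eqref{eq:degree} is the cost of following the gate
until it saturates, at $|x|\approx L$. The second is the cost of the flat
tails. For example, all widths from $L$ to $\eps^{-\log L}$ need the same
degree, $L\log L$, up to a constant factor.

\begin{corollary}[Temperature law for sets]
Fix $\eps\le\eps_0$. As $\tau\to0$, the least degree of an
$\eps$-enclosure of $\sigma(x/\tau)$, or of $\tanh(x/\tau)$, on $[-1,1]$
is $(1+o(1))\log(1/\tau)/\log\log(1/\tau)$.
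\end{corollary}

\begin{proof}
Affine maps preserve degree, and $\tanh x=2\sigma(2x)-1$. Part (ii) gives
$\log W=N\log N+O_\eps(N)$. Invert this relation.
\end{proof}

\subsection{Hyperbolic length versus pole distance}

Let $g$ be real on $I$ and holomorphic on a domain $\Omega\supset I$ that
is symmetric about $\R$ and omits at least two points of $\C$. Let $\ell$
be the length of $I$ in the hyperbolic metric of $\Omega$, with curvature
$-1$. The hyperbolic length $\lambda(\rho)$ of $[-1,1]$ in $E_\rho$
decreases continuously and strictly from $\infty$ to $0$. Define $\rh$ by
$\lambda(\rh)=\ell$.

\begin{theorem}[Hyperbolic-length law]\label{thm:hyp}
\emph{(i)} For every such $g$,
\[
\limsup_{N\to\infty}e_N(g,I)^{1/N}\le\rh^{-2}.
\]
\emph{(ii)} Let $g=\sigma$ and $D=3$. Alternatively, let $g=g_1/g_2$ be a
rational function in lowest terms with at least two distinct finite
poles, and let $D=\max(\deg g_1,1+\deg g_2)$. With $\Omega$ the
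complement of the poles,
\[
\liminf_{N\to\infty}e_N(g,I)^{1/N}\ge\rh^{-D}.
\]
\end{theorem}

Taking $\Omega$ to be a Bernstein ellipse in (i) already squares the
classical rate. Enlarging $\Omega$ shortens $I$ and increases $\rh$
further.

\subsection{Example: the Runge function and the sigmoid}

Schwarz's conformal map of the ellipse \cite{nehari} gives
\[
e^{\lambda(\rho)/2}
=\sum_{j\in\mathbb Z}\rho^{-j^2}\Big/\sum_{j\in\mathbb Z}(-1)^j\rho^{-j^2}.
\]
Let $\mathbf K(m)$ be the complete elliptic integral with parameter $m$.
The map $m\mapsto i\mathbf K(1-m)/\mathbf K(m)$ is a local isometry from
$\C\setminus\{0,1\}$ to the upper half-plane \cite{nehari}. For $\sigma$
on $[-4,4]$, the substitution $m=\sigma(x)$ gives
$\ell=2\log[\mathbf K(\sigma(4))/\mathbf K(\sigma(-4))]$. For the Runge
function, $m=(1+5ix)/2$ gives
$\ell=4\artanh\tan\arg\mathbf K(\frac{1+5i}2)$. These are the two running
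examples of \cite{xa}, where polynomials in $x$ converge at the rate
$(\rho^*)^{-N}$. Both have $D=3$.
\begin{center}\small
\begin{tabular}{lcccc}
\toprule
primitive & $\rho^*$ & $\ell$ & $\rh$ & $\rh^2$\\
\midrule
$1/(1+25x^2)$ on $[-1,1]$ & 1.22 & 1.71 & 4.93 & 24.3\\
$\sigma$ on $[-4,4]$ & 2.06 & 1.54 & 5.44 & 29.6\\
\bottomrule
\end{tabular}
\end{center}

\subsection{A Schwarz lemma for approximate gates}

If $q=\sigma\circ p$ held on a complex domain, $q$ would omit $0$ and $1$
there, and the Schwarz--Pick lemma would limit its speed. We only know
that $\eta=q-\sigma\circ p$ is small on $[-1,1]$, and $\eta$ could have
poles nearby. The logistic equation supplies a polynomial to use in its
place. For $p,q$ from Lemma~\ref{lem:curve}(a) with range $I$, put
\[
Q(t)=\int_{-1}^t\big(q'-p'q(1-q)\big).
\]
Then $\deg Q\le3N$ and $Q'=\eta'-p'\eta\,(1-q-\sigma\circ p)$. Since
$\int_{-1}^1|p'|\le N|I|$, fact (F1) gives
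\begin{equation}\label{eq:Q}
|Q|\le2\eps\,(1+N|I|)\,\rho^{3N}\qquad\text{on }E_\rho.
\end{equation}
Call a holomorphic function $f$ \emph{$\delta$-logistic} on a domain if
\[
f'-P'f(1-f)=Q',\qquad |Q|\le\delta,
\]
for some holomorphic $P,Q$ there. This property is preserved by
holomorphic substitutions of the variable and by $f\mapsto1-f$. On any
circle in the domain along which $f\ne0,1$, it gives
\begin{equation}\label{eq:residue}
\oint\frac{f'}{f(1-f)}=\oint\frac{Q'}{f(1-f)}.
\end{equation}

\begin{lemma}\label{lem:schwarz}
\emph{(a)} Let $f_j$ be $\delta_j$-logistic on a domain, with
$\delta_j\to0$, and let the sequence be bounded at one point. Then a
subsequence converges locally uniformly to a holomorphic function that is
constant or omits $0$ and $1$.

\emph{(b)} There is $C_0$ with the following property. If $f$ is
$\delta$-logistic on the unit disc, $f(0)=\sigma(u)$ with $u\in\R$, and
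$\delta\le e^{-C_0(1+|u|)}$, then
\[
|f'(0)|\le C_0(1+|u|)\,f(0)(1-f(0)).
\]
\end{lemma}

\begin{proof}
(a) Suppose that a nonconstant limit takes the value $0$ or $1$. On a
small circle around such a point, the left side of \eqref{eq:residue}
tends to a nonzero multiple of $2\pi i$ and the right side tends to $0$.
So nonconstant limits omit both values. The same holds for limits of
rescalings. By (F4) and Picard's theorem the sequence is normal.

(b) By (a), $|f|\le C$ on $|z|\le1/2$ once $\delta$ is below an absolute
constant. After rescaling by an absolute factor we may therefore assume
that $|f-f(0)|\le1/4$ on the closed unit disc. By symmetry assume
$f(0)\le1/2$, so that $|f|\le3/4$. Write $f(0)=e^{-v}$, with $v\le1+|u|$.

We first find a circle on which $f$ is not too small. Let
$z_1,\dots,z_n$ be the zeros of $f$ in $|z|\le1/2$. Jensen's formula
gives $2^n\le e^v$. Write $f=f_1\prod(z-z_j)$. Then $|f_1|\le2^n$ by the
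maximum principle, and $|f_1(0)|\ge e^{-v}$. Harnack's inequality for
$\log(2^n/|f_1|)$ on $|z|<1/2$ gives $|f_1|\ge e^{-6v}$ on $|z|\le1/4$.
By Chebyshev's bound for monic polynomials, some $r\in[1/8,1/4]$ has
$\prod\big|r-|z_j|\big|\ge32^{-n}\ge e^{-5v}$. Hence $|f|\ge e^{-11v}$ on
$|z|=r$.

By \eqref{eq:residue} and Cauchy's estimate for $Q'$, the number of zeros
of $f$ in $|z|<r$ is at most $C\delta e^{11v}$. This is less than $1$ if
$C_0$ is large. So $-\log|f|$ is positive and harmonic on $|z|<1/8$, and
Harnack's gradient estimate gives $|f'(0)|/f(0)\le16v$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hyp}(ii)]
Let $g=\sigma$, and suppose that $e_N<\rho_1^{-3N}$ for infinitely many
$N$, where $\rho_1>\rho>\rh$. By \eqref{eq:Q}, the corresponding
polynomials $q_N$ are $\delta_N$-logistic on $E_\rho$ with
$\delta_N\to0$. By Lemma~\ref{lem:schwarz}(a), a subsequence has a limit
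that maps $[-1,1]$ onto $\sigma(I)$ and therefore omits $0$ and $1$. By
Schwarz--Pick, $\sigma(I)$ has length at most $\lambda(\rho)<\ell$ in
$\C\setminus\{0,1\}$. But $\sigma:\Omega\to\C\setminus\{0,1\}$ is a
covering, so this length equals $\ell$, a contradiction.

Let $g=g_1/g_2$, let $\rho>\rh$, and take $p,q$ from
Lemma~\ref{lem:curve}(a). By Schwarz--Pick, $p$ cannot map $E_\rho$ into
$\Omega$. So $p(t_0)$ is a pole for some $t_0\in E_\rho$. Applying (F1)
to $q\,g_2(p)-g_1(p)$ at $t_0$ gives
$0<\min_{g_2=0}|g_1|\le\eps\,\rho^{DN}\max_I|g_2|$.
\end{proof}

\subsection{The two obstructions to a wide enclosure}

\begin{proposition}[The switch]\label{prop:switch}
For $w\ge2$, $\mathcal N(w,\eps)\ge cL\log\min(w,L)$.
\end{proposition}

\begin{proof}
We may assume that $N=\mathcal N(w,\eps)\le L^2$. Apply
Lemma~\ref{lem:curve}(a) to $[-w_0,w_0]$, where $w_0=\min(w,\sqrt L)$,
and put $h=L/(12N)$. By \eqref{eq:Q}, $|Q(\cos\theta)|\le\sqrt\eps$ for
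$|\im\theta|<h$. Thus, for each real $\theta$, the function
$z\mapsto q(\cos(\theta+hz))$ is $\sqrt\eps$-logistic on the unit disc.

Let $u(\theta)=\logit q(\cos\theta)$, where $\logit=\sigma^{-1}$. Since
$|p|\le\sqrt L$ and $\eps$ is small, $u$ is defined on $\R$ and lies
within $1$ of $p(\cos\theta)$. In particular
$\sqrt\eps\le e^{-C_0(1+|u|)}$. Lemma~\ref{lem:schwarz}(b) gives
$h|u'|\le C_0(1+|u|)$. On $[0,\pi]$ the function $u$ crosses
$[1-w_0,w_0-1]$, so integration yields $2\log w_0\le C_0\pi/h$. Finally,
$2\log w_0\ge\log\min(w,L)$.
\end{proof}

\begin{proposition}[The tails]\label{prop:tails}
$W(N,\eps)\le L\,\big(C\max(1,N/L)\big)^N$.
\end{proposition}

\begin{proof}
Take $p,q$ from Lemma~\ref{lem:curve}(a) on $[-w,w]$. Let $\mu$ be the
measure of $\Theta=\{\theta\in[0,\pi]:|p(\cos\theta)|\le L\}$. Where
$|p|>L$ we have $|q(1-q)|\le3\eps$, while $q(1-q)\ge1/5$ at a zero of
$p$. By (F3), either $\mu>\pi/4$ or $e^{16N\mu}\ge1/(15\eps)$. Hence
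$\mu\ge c\min(1,L/N)$.

Replacing $t$ by $-t$ if necessary, assume that at least half of $\Theta$
lies in $[0,\pi/2]$. Choose $\theta_0<\dots<\theta_N$ in that part with
$|\theta_i-\theta_j|\ge|i-j|\mu/(2N)$. For $i\ne j$,
\[
\frac{1-\cos\theta_j}{|\cos\theta_i-\cos\theta_j|}
=\frac{\sin^2\frac{\theta_j}2}
{\sin\frac{\theta_i+\theta_j}2\,|\sin\frac{\theta_i-\theta_j}2|}
\le\frac{\pi}{|\theta_i-\theta_j|}.
\]
Lagrange interpolation of $p$ at the points $\cos\theta_i$ gives
\[
w=|p(1)|\le L\sum_{i=0}^N\frac{(2\pi N/\mu)^N}{i!\,(N-i)!}
\le L\Big(\frac{4\pi e}\mu\Big)^N.\qedhere
\]
\end{proof}

\section{Reparametrized abstractions}\label{sec:method}

This section gives three constructions: one for each regime of
Theorem~\ref{thm:wall}, and one for Theorem~\ref{thm:hyp}(i).

\subsection{A closed form for the switch}

\begin{proposition}\label{prop:sinh}
Let $w\ge2$ and let $m\ge\arsinh w$ be odd. Put
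$A=m\sinh(m^{-1}\arsinh w)$ and
\[
p(t)=\sinh\big(m\arsinh(At/m)\big).
\]
Then $p$ is a polynomial of degree $m$ that maps $[-1,1]$ onto $[-w,w]$,
and $|\sigma\circ p|\le2$ for $|\im t|\le1/(2A)$. Consequently
$e_N(\sigma,[-w,w])\le12e^{-N/(3A)}$ for $N\ge m$, and
$\mathcal N(w,\eps)\le CL\log w$.
\end{proposition}

\begin{proof}
For odd $m$, $\sinh m\theta$ is a polynomial of degree $m$ in
$\sinh\theta$. Since $|1+z^2|\ge3/4$ for $|\im z|\le1/2$, the number
$\zeta=m\arsinh(At/m)$ satisfies $|\im\zeta|\le1/\sqrt3<\pi/4$ on the
strip. Hence $x=\sinh\zeta$ satisfies $|\im x|\le|\re x|+1/\sqrt2$. If
$|\im x|\le\pi/2$, then $\re e^{-x}\ge0$. Otherwise $|\re x|>\log2$. In
both cases $|1+e^{-x}|\ge1/2$. Now apply (F2) with
$\log\rho=\arsinh\frac1{2A}\ge\frac1{3A}$, and then
Lemma~\ref{lem:curve}(b). Here $1\le A\le1.2\arsinh w$.
\end{proof}

\subsection{Beyond saturation}

To reach $(cN/L)^N$, the switch must take place on a fraction $O(L/N)$ of
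the parameter interval, where $q$ has only $O(L)$ of its degree to spend.
At the same time $p$ must approximate $\logit q$, so $q$ should omit $0$
and $1$ on a wide strip. The next lemma builds a step with both
properties.

\begin{lemma}[A zero-free step]\label{lem:step}
There is an entire function $f$, with $0<f<1$ on $\R$ and
$f(-t)=1-f(t)$, such that:
\begin{enumerate}
\item[(a)] $|f|\le e^{CL}$ for $|\im t|\le1$;
\item[(b)] $f(t)\ge1-\eps/10$ for $t\ge1$;
\item[(c)] $\logit f$ is holomorphic and bounded by $L^C$ for
$|\re t|\le5$, $|\im t|\le c/\log L$.
\end{enumerate}
\end{lemma}

\begin{proof}
For a large integer $n$, put $A=\lceil\log n\rceil$ and
\[
\kappa(s)=e^{-ns^2/2}\prod_{|j|\le nA}\cosh\frac{s-j/n}2 .
\]
This function is even and entire, and
\begin{equation}\label{eq:growth}
|\kappa(x+iy)|\le e^{ny^2/2}\kappa(x).
\end{equation}
On the strip $S=\{|\im s|\le1/10\}$ write $\kappa=\kappa(0)e^{-V}$, with
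$V(0)=V'(0)=0$.

\emph{The potential.} We have $V''(s)=n-\sum_{|j|\le nA}\sigma'(s-j/n)$.
The midpoint rule for $\int_\R\sigma'(s-u)\,du=1$ gives
$\sum_{j\in\mathbb Z}\sigma'(s-j/n)=n+O(1/n)$ uniformly on $S$. Therefore
\[
V''(s)=\sum_{|j|>nA}\sigma'(s-j/n)+O(1/n).
\]
On $S$, the function $\sigma'(z)=\frac14\cosh^{-2}(z/2)$ satisfies
$|\sigma'(z)|\asymp e^{-|\re z|}$ and $|\arg\sigma'(z)|\le1/10$. So for
large $n$,
\begin{equation}\label{eq:V}
|V''(s)|\asymp\min(e^{|\re s|},n),\qquad|\arg V''(s)|\le1/5.
\end{equation}
From $V'(s)=s\int_0^1V''(\theta s)\,d\theta$ we get, for $s\in S$ with
$\re s\ge1$,
\begin{equation}\label{eq:sector}
\re V'(s)\ge c\re s,\qquad|\im V'(s)|\le\tfrac12\re V'(s).
\end{equation}
Hence $\re V(s)\ge c(\re s)^2-C$ on $S$, and $Z=\int_\R e^{-V}\asymp1$.
Let $F$ be the entire antiderivative of $\kappa/(\kappa(0)Z)$ with
$F(0)=1/2$. It increases from $0$ to $1$ on $\R$, and $F(-s)=1-F(s)$.

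\emph{No zeros.} Let $s\in S$ with $\re s\ge1$, and put
$\varrho(u)=\re(V(s+u)-V(s))$ for $u\ge0$. By \eqref{eq:V}, $\varrho$ is
convex, so $\varrho\le u\varrho'$. Integration by parts then gives
$\int_0^\infty\varrho e^{-\varrho}\le\int_0^\infty e^{-\varrho}$. Using
\eqref{eq:sector} and $\cos\vartheta\ge1-|\vartheta|$, we find
\[
\re\big[Ze^{V(s)}(1-F(s))\big]
\ge\int_0^\infty e^{-\varrho}\big(1-\tfrac\varrho2\big)\,du>0.
\]
By symmetry, $F$ has no zeros in $S$ with $\re s\le-1$. Also $F\ge c$ on
$[-1,\infty)$ and $|F'|\le C$ on $S$. So $0<|F|<2$ on a strip $|\im s|<h$
with $h$ absolute. There $\log(2/F)$ has positive real part and equals
$\log4$ at $0$. By Schwarz--Pick its modulus is at most $Ce^{C|s|}$ for
$|\im s|\le h/2$. A bound of the same form follows for
$\logit F(s)=\log F(s)-\log F(-s)$.

\emph{Scaling.} Put $f(t)=F(2At)$. By \eqref{eq:V}, $V(x)\ge cn(x-A)^2$
for $x\ge A$, so $1-f(1)\le Ce^{-cnA^2}$. Take the least $n$ with
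$nA^2\ge C_1L$, where $C_1$ is large enough to give (b). Then
$nA^2\asymp L$ and $A\asymp\log L$. Now (a) follows by integrating
\eqref{eq:growth} vertically, and (c) follows from the bound on
$\logit F$.
\end{proof}

\begin{proposition}\label{prop:power}
If $N\ge CL\log L$, then $\sigma$ has an $\eps$-enclosure of degree $N$
on $[-w,w]$ for every $w\le(cN/L)^N$.
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:step}(c) and (F2), there is a polynomial $p_0$ of
degree $d=O(L\log L)$ with $|p_0-\logit f|\le\eps/10$ and $|p_0|\le L^C$
on $[-4,4]$. Let $m$ be the largest odd integer not exceeding $N$. We may
assume $m\ge d+2L$. Put
\[
p(t)=p_0(t)+(t/2)^m.
\]
We claim that $|\sigma\circ p-f|\le\eps/4$ on all of $\R$. For $|t|\le1$
this holds because $2^{-m}\le\eps/10$ and $\sigma$ is $\frac14$-Lipschitz.
For $1\le t\le4$ we have $p\ge p_0$, so $\sigma\circ p$ and $f$ both lie
in $[1-\eps/8,1]$. For $t\ge4$, (F1) gives
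$|p_0(t)|\le L^C(t/2)^d\le\frac12(t/2)^m$. Hence
$p(t)\ge\frac12(t/2)^m$, and both functions again lie in that interval.
Negative $t$ are handled in the same way.

Let $T=c_1N/L$, so that $4\le T\le N$. Apply (F2) to $f(Tt)$ with
$\log\rho=1/(2T)$. By Lemma~\ref{lem:step}(a), some $q$ of degree at most
$N$ satisfies $|q-f|\le3e^{CL-N/(2T)}\le\eps/4$ on $[-T,T]$, provided
$c_1$ is small. Finally $\pm p(\pm T)\ge\frac12(T/2)^{N-1}\ge(T/4)^N$,
and Lemma~\ref{lem:curve}(b) applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:wall}]
Part (ii) is Propositions~\ref{prop:tails} and~\ref{prop:power}, since
$L\le2^N$. In part (i), Proposition~\ref{prop:sinh} gives
$\log W\ge cN/L$. Proposition~\ref{prop:switch} first forces $W\le L$ and
then gives $\log W\le CN/L$.

For \eqref{eq:degree} put $u=L^{-1}\log w$. If $w\le L$, the upper bound
is Proposition~\ref{prop:sinh}. Otherwise take
$N\ge C_2L(\log L+u/\log(2+u))$ with $C_2$ large. Then
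$cN/L\ge\sqrt{2+u}$, so $N\log(cN/L)\ge Lu=\log w$, and
Proposition~\ref{prop:power} applies.

For the lower bound let $\nu=\mathcal N(w,\eps)/L$.
Proposition~\ref{prop:switch} gives the first term of \eqref{eq:degree},
and in particular $\nu\ge c$. Proposition~\ref{prop:tails} then gives
$u\le C\nu\log(2+\nu)$. Considering the cases $u\le\nu$ and $u>\nu$, we
get $u/\log(2+u)\le C\nu$.
\end{proof}

\subsection{Doubling the exponent}

The universal covering of $\Omega$ gives a parametrization with rate
$\rh^{-N}$. We add to it a small oscillation of frequency close to $N$.
Through the curvature of the graph, this oscillation lets the
coefficients of $p$ cancel almost $N$ further Chebyshev coefficients of
$g\circ p$.

\begin{proof}[Proof of Theorem~\ref{thm:hyp}(i)]
Assume that $g$ is not affine, and fix $1<\rho<\rh$. Let
$\varphi:E_\rho\to\Omega$ be the universal covering that sends $0$ to the
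hyperbolic midpoint of $I$, with $\varphi'(0)>0$. By uniqueness $\varphi$
is real on the real axis. It is a local isometry and $\lambda(\rho)>\ell$,
so $\varphi(-1)<a$ and $\varphi(1)>b$. Put $a_j=g^{(j)}\circ\varphi/j!$.
Choose $r<\rho$, as close to $\rho$ as desired, such that $a_2\ne0$ on
$\partial E_r$. Constants in this proof may depend on $g$, $\varphi$ and
$r$, but not on the parameters $\delta,k,N$ introduced below.

\emph{Norms.} Substitute $t=(v+1/v)/2$, so that functions of $t$ become
Laurent series invariant under $v\mapsto1/v$. For $f=\sum f_jv^j$ put
\[
\|f\|=\sum|f_j|r^{|j|},\qquad|f|_+=\sum|f_j|r^j,
\]
and $f^\sharp(v)=f(v)+f(1/v)$. Both norms are submultiplicative. If $f$
has only positive frequencies, then $\|f^\sharp\|=2|f|_+$. Cauchy's
estimates on a slightly larger ellipse give $\|a_j\|\le C^{j+1}$. Hence
$g(\varphi+\xi)=\sum a_j\xi^j$ converges in norm for small $\|\xi\|$.

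Since $1/a_2$ is holomorphic near $|v|=r$, we can fix a real Laurent
polynomial $\psi$, with frequencies in $[-d,d]$, such that
$|a_2\psi-1|_+\le1/8$. We choose $\delta$ small, then $k>d$ large, and
let $N$ be any sufficiently large integer. Write $\tilde a_j$ for the
truncation of $a_j$ to frequencies in $[-k,k]$. Put
\[
M=N-k,\quad K=2M-k-1,\quad\chi=r^{-M}(v^M+v^{-M}).
\]
Let $\Pi$ be the projection onto the frequencies $N<|j|\le K$, and let
$Y$ be the space of real invariant series in its range.

\emph{An approximate inverse.} For $y\in Y$, let $y^+$ be its
positive-frequency part. Put $\gamma=\psi y^+$ and
$Hy=(r^Mv^{-M}\gamma)^\sharp$. The frequencies of $\gamma$ lie in
$(M+k-d,\,2M)$. So $Hy$ has degree less than $M$, and $\|Hy\|\le C\|y\|$.
Moreover,
\[
\chi Hy=\gamma^\sharp+(v^{-2M}\gamma)^\sharp,
\]
and the last term has norm at most $Cr^{-2(k-d)}\|y\|$. Since
$\tilde a_2\gamma$ has only positive frequencies,
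$\|\tilde a_2\gamma^\sharp-y\|\le|\tilde a_2\psi-1|_+\|y\|$. For large
$k$ it follows that
\begin{equation}\label{eq:inverse}
\|a_2\chi Hy-y\|\le\tfrac12\|y\|.
\end{equation}

\emph{Cancellation.} Let $\varphi_N$ be the truncation of $\varphi$ to
degree $N$. We may assume that $\|\varphi-\varphi_N\|\le\delta^3$, and
that $\|a_j-\tilde a_j\|\le\delta^3$ for $j\le2$. For
$\|y\|\le\delta^{3/2}$ put $\xi=\delta\chi+Hy$ and $p_y=\varphi_N+\xi$.
Then $\|\xi\|=O(\delta)$ and $\|Hy\|^2=O(\delta^3)$, so
\[
g(p_y)=\tilde a_0+\tilde a_1\xi+\delta^2\tilde a_2\chi^2
+2\delta a_2\chi Hy+O(\delta^3).
\]
The first two terms have degree at most $N$. The third has only
frequencies $|j|\le k$ and $|j|>K$. So $\Pi$ annihilates all three. By
\eqref{eq:inverse}, the continuous map $y\mapsto y-\Pi g(p_y)/(2\delta)$
has values of norm at most $\frac12\|y\|+C\delta^2$. For small $\delta$
it maps the ball $\|y\|\le\delta^{3/2}$ of $Y$ into itself. Brouwer's
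theorem gives $y$ with $\Pi g(p_y)=0$.

Let $p=p_y$, and let $q$ be the truncation of $g(p)$ to degree $N$. Then
$g(p)-q$ has only frequencies $|j|>K$. On $[-1,1]$, where $|v|=1$,
\[
|g(p)-q|\le r^{-K}\|g(p)\|\le Cr^{3k+1}r^{-2N}.
\]
Since $\|p-\varphi\|=O(\delta)$, the range of $p$ contains $I$. The
integer $k$ does not depend on $N$, so Lemma~\ref{lem:curve}(b) gives
$e_N=O(r^{-2N})$. Let $r$ and $\rho$ tend to $\rh$.
\end{proof}

\section{Closed loops}

This section shows that the gain survives composition. A \emph{program of
size $s$} is a straight-line program with at most $s$ inputs, real
constants and operations from $\{+,-,\times,\div,\max,\exp,\log\}$. This
covers finitely many Runge--Kutta steps of a rational plant with a
sigmoid, $\tanh$, ReLU or softmax controller. The outputs may include the
inputs, so that the relation between initial and final states is kept.

\begin{theorem}[Uniform enclosure]\label{thm:loop}
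Let a program of size $s$ be defined on a compact box in $\R^n$. Let
$\mathcal R\subset\R^{n'}$ be its image, with each coordinate affinely
rescaled into $[0,1]$. There is a polynomial zonotope $\PZ$ with at most
$n+1$ dependent factors such that
\[
\mathcal R\subseteq\PZ\subseteq\mathcal R\oplus[-\eps,\eps]^{n'}.
\]
Its degree and its number of generators are at most $L^{C_s}$, where
$C_s$ depends only on $s$.
\end{theorem}

The proof uses the following result \cite[Lemma~2 and Sec.~3]{bnz}. Let
$X\subseteq[0,1]^{n'}$ be a restricted sub-Pfaffian set of dimension
$\mu$, format $\mathcal F$ and degree $D$. For all $r\in\mathbb N$ and
$\delta>0$ there are $\mathrm{poly}_{\mathcal F}(D,r,|\log\delta|)$ maps
$(0,1)^\mu\to X$, with all derivatives up to order $r$ bounded by $1$,
whose images together are $\delta$-dense in $X$. Distances are in the
maximum norm.

\begin{proof}
\emph{Patches.} Introduce a variable for each intermediate value of the
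program. These values are bounded. So $\mathcal R$ is the projection of a
subset of some cube $[-B,B]^{O(s)}$ defined by $O(s)$ quadratic
conditions in the variables and their exponentials. Its format and degree
are bounded in terms of $s$ alone. In particular they do not depend on
$B$, as observed in the proof of \cite[Cor.~1]{bnz}. Its dimension is
$\mu\le n$, and we may assume $\mu\ge1$.

Apply the quoted result with $\delta=\eps/9$ and
$r=\lceil\log_2(1/\delta)\rceil$. Cut $(0,1)^\mu$ into cubes of side
$1/\mu$. On each, the Taylor polynomial of degree $r-1$ at the center has
error at most $2^{-r}\le\delta$. We obtain $J\le L^{C_s}$ polynomial maps
on $[-1,1]^\mu$. Their images lie within $\delta$ of $\mathcal R$, and
every point of $\mathcal R$ is within $2\delta$ of one of them.

\emph{A tour.} Call two maps adjacent if their images come within
$4\delta$ of each other. Since $\mathcal R$ is connected, so is this
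graph. Let $P_1,\dots,P_K$, with $K\le2J$, be a walk that visits every
map. Choose $a_k,b_k\in[-1,1]^\mu$ such that
$d_k=P_{k+1}(a_{k+1})-P_k(b_k)$ has norm at most $4\delta$ for $k<K$, and
put $d_K=0$. For $h\in[0,1]^{3K}$ and $\beta\in[-1,1]^\mu$ define
\begin{align*}
z_k&=(1-h_{3k-1})\big[a_k+h_{3k-2}(\beta-a_k)\big]+h_{3k-1}b_k,\\
\Psi(h,\beta)&=P_1(a_1)+\sum_{k=1}^K\big[P_k(z_k)-P_k(a_k)+h_{3k}d_k\big].
\end{align*}
Each $z_k$ lies in $[-1,1]^\mu$. On the staircase of points
$h=(1,\dots,1,\theta,0,\dots,0)$, the sum telescopes and
$\Psi=P_k(z_k)+h_{3k}d_k$ for some $k$. This point is within $5\delta$ of
$\mathcal R$. At the corner with $3k-2$ ones, $\Psi=P_k(\beta)$. By
Markov's inequality, $\Psi$ is Lipschitz in $h$ with constant
$\Lambda\le C_sKr^2$.

\emph{One factor for the tour.} For $t\in[0,1]$ put
\[
h_j(t)=\sum_{i\ge m(j-1/2)/(3K)}\binom mi t^i(1-t)^{m-i}\in[0,1],
\]
where $m=\lceil18K^2\log(\Lambda/\delta)\rceil$. By Hoeffding's
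inequality, $h_j(t)\le\delta/\Lambda$ for $t\le(j-1)/(3K)$, and
$h_j(t)\ge1-\delta/\Lambda$ for $t\ge j/(3K)$. So $h(t)$ stays within
$\delta/\Lambda$ of the staircase and comes that close to each corner.
The image of $\Psi(h(t),\beta)$ therefore lies within $6\delta$ of
$\mathcal R$ and comes within $3\delta$ of each of its points. Add the
box $[-3\delta,3\delta]^{n'}$ to obtain $\PZ$. The degree is at most
$r(2m+1)$, in $\mu+1$ dependent factors, which gives both bounds.
\end{proof}

\section{Scope and Limits}

This section records what the theorems leave open.

\emph{(i) The exact exponent.} For the sigmoid and the Runge function,
Theorem~\ref{thm:hyp} places the rate between $\rh^{-3N}$ and
$\rh^{-2N}$. A parameter count suggests that $2$ is the true exponent. We
have not proved this.

\emph{(ii) Shared factors.} Suppose that the argument of a gate is an
affine function of one factor. Then Proposition~\ref{prop:sinh} fits an
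existing pipeline: substitute the rescaled $p$ for that factor in every
coordinate, and use the Bernstein-ellipse remainder of \cite{xa} with
$M(\rho)=2$. The substitution multiplies the degree of the other
coordinates by at most $m=O(\log w)$. For general arguments we have only
Theorem~\ref{thm:loop}. It is an existence result, and its exponent
depends on the architecture and the horizon.

\emph{(iii) Small degrees.} The constants are not optimized, and the
tabulated rates are asymptotic. We report no experiments and claim no
improvement at the degree $N=4$ used in the benchmarks of \cite{xa}.

\section{Conclusion}

The linear wall comes from keeping the input coordinate affine. Without
that restriction, the wall of a sigmoid gate is exponential in $N/L$
until the degree suffices to reach saturation, and it is $\Theta(N/L)^N$
afterwards. One dependent factor attains these bounds, and further
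factors do not improve them. The poles still limit the convergence, but
they do so through the hyperbolic length of the interval.

\end{document}
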